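# Minimal Sensor Placement for Structured Systems Under Node Attacks at Unknown Locations Is Solvable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Placing the fewest dedicated sensors that make a structured linear system generically state and input observable is NP-hard when the entry points of the unknown inputs are given. This paper studies the security version of the problem, in which the property must also survive arbitrary signals injected at any $f$ state nodes. We prove that for every $f\ge1$, every zero-nonzero structure and all nonnegative sensor costs, an optimal placement can be found, or infeasibility detected, in $O(n^{4.5})$ operations, where $n$ is the state dimension. The proof identifies the admissible unmeasured sets with the common independent sets of two matroids, and gives a min-max formula for the number of sensors. When the sensors, at most one per state, can also be corrupted, we classify every fixed nonzero attack budget: the problem is polynomial if the whole budget can be spent on nodes, and NP-hard otherwise. Under a joint budget for nodes and sensors, we show that sensors can be traded for new links exactly one for one within an explicit range. Finally, we solve the node-attack problem for undirected diffusive networks with fixed node dynamics and generic edge weights.

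## I. Introduction

A system is state and input observable (SIO) if its output determines both its state and its unknown inputs. This property rules out zero-dynamics attacks. When only the zero-nonzero structure is known, one asks for generic SIO (GSIO), which has graph characterizations [2].

Cheng, Zhang, Al and Xia [1] proved that minimizing the number of dedicated sensors for GSIO is NP-hard, although the problem without unknown inputs is polynomial [3]. Their model has a fixed topology and needs no self-loops, but the attacked channels are known. A defender usually has to place sensors first, knowing only a bound on the number of compromised components [4].

Known solutions for unknown locations cover special structures. If every state has a self-loop and there are no other unknown inputs, detection is governed by vertex separators [5]–[7]. Meeting the separator condition at least cost is a source location problem, which Nagamochi, Ishii and Ito solved using a matroid [8]. The works [7], [12] design networks with self-loops, and [9] gives approximate placements that raise a security index. Without self-loops the separator condition is insufficient (Section V). Moreover, robust placement is then NP-hard already for one failed sensor, by a result of Poças, Pequito and Ramos; see [10] for this result, in dual form, and for current algorithms.

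We show that, despite these hardness results, placement against node attacks can be solved exactly for all structured systems. Our contributions are the following.

- We characterize the placements that give GSIO under attacks on any $f\ge1$ nodes, with any structured disturbance matrix (Theorem 1).
- We compute a cheapest such placement in $O(n^{4.5})$ operations, independently of $f$, and give a min-max formula (Theorem 2). The algorithm also solves the problem of [1] whenever every $j\ge1$ inputs together drive more than $j$ states.
- With at most one sensor per state, we determine the complexity for every fixed nonzero budget of node and sensor attacks (Theorem 3). For a joint budget we also allow redundant sensors (Corollary 1).
- For feasible instances with $q$ disturbances and at least $q+f+1$ sensors, we find the fewest new links that make a placement resilient (Theorem 4). The case $f=q=0$ follows from [11].
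- We prove that the separator condition is exact for undirected diffusive networks with fixed node dynamics and generic symmetric weights (Theorem 5).

The positive results assume that every node may be attacked. Remark 2 shows that the problem becomes NP-hard without this assumption.

Sections II and III give the model and the tools. Section IV contains the results and proofs, Section V an example, and Section VI the conclusion.

## II. Problem Formulation

Let $X$ be a set of $n$ states and $U$ a set of $q\ge0$ unknown inputs. For $F\subseteq X$, let $I_F$ consist of the columns of the identity matrix indexed by $F$. With sensors on $S\subseteq X$ and an attack on $F\subseteq X$, the system is

$$\dot x=\tilde Ax+\tilde Bu+I_Fw,\qquad y=I_S^{\mathsf T}x. \tag{1}$$

It is SIO if $y\equiv0$ forces $x$, $u$ and $w$ to vanish. The pair $(\tilde A,\tilde B)$ is a realization of a structured pair $(A,B)$, whose entries are fixed zeros or independent parameters. "Almost all" means outside a proper algebraic variety. Nonzero sensor gains do not affect SIO, so we set them to one.

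**Definition 1.** A placement $S$ is *$f$-resilient* if, for almost all realizations, (1) is SIO for every $F\subseteq X$ with $|F|\le f$.

An $f$-resilient placement detects every attack on $f$ nodes. By linearity, a $2f$-resilient placement determines the state, the input and the attack without knowledge of the $f$ attacked nodes [4].

**Problem $\mathcal P_f$.** Given $(A,B)$, $f$ and rational costs $c_x\ge0$, minimize $c(S)=\sum_{x\in S}c_x$ over all $f$-resilient $S\subseteq X$.

With unit costs, $\mathcal P_0$ is the problem of [1]. Installed sensors can be modeled by zero costs, and forbidden positions by sufficiently large costs.

A system is SIO exactly when its Rosenbrock matrix has full column rank at every complex number [1, Lemma 1]. Eliminating the unit rows and columns of that matrix gives the following test. We write $M(R,Z)$ for the submatrix with rows $R$ and columns $Z$.

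**Lemma 1.** Let $P(s)=[\tilde A-sI,\ \tilde B]$ and $T=(X\setminus S)\cup U$. System (1) is SIO if and only if $P(s)(X\setminus F,T)$ has full column rank for all $s\in\mathbb C$.

## III. Preliminaries

The system digraph has a link from $z\in X\cup U$ to $x\in X$ when entry $(x,z)$ of $[A,B]$ is a parameter. Let $\Gamma(Z)$ be the set of heads of links with tail in $Z$. It may intersect $Z$. Define

$$\Gamma_0(Z)=\Gamma(Z),\qquad \Gamma_1(Z)=\Gamma(Z)\cup(Z\cap X),\qquad \sigma_i(Z)=|\Gamma_i(Z)|-|Z|.$$

Thus $\Gamma_0(Z)$ and $\Gamma_1(Z)$ index the rows met by the columns $Z$ in $P(0)$ and in $P(s)$. Each surplus function $\sigma_i$ is submodular. We call $B$ *spread* if $\sigma_0(J)\ge1$ for every nonempty $J\subseteq U$. This holds trivially when $q=0$.

We use two standard facts about matchings [16]. Form a bipartite graph with a left set $Y\subseteq X\cup U$ by joining each $z\in Y$ to $\Gamma_i(\{z\})$, and add $k$ extra copies of one left vertex $z$. By Hall's theorem, a left-perfect matching exists exactly when $\sigma_i(Z)\ge0$ for all $Z\subseteq Y$ and $\sigma_i(Z)\ge k$ for those containing $z$. We call this the *copy test*.

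Second, in any bipartite graph there is a unique smallest left set of minimum surplus, and the Dulmage–Mendelsohn decomposition finds it. Both computations take $O(n^{2.5})$ time on graphs with $O(n)$ vertices.

**Lemma 2** ([13], [14, Sec. 11.1]). Let $\beta$ be an integer-valued, nondecreasing, submodular set function. The sets $I$ such that $|W|\le\beta(W)$ for all nonempty $W\subseteq I$ are the independent sets of a matroid. If $\beta\ge0$ on the nonempty subsets of $Y$, its rank function satisfies

$$|Y|-r(Y)=\max\sum_j\big(|W_j|-\beta(W_j)\big),$$

where the maximum is over all families, possibly empty, of disjoint nonempty sets $W_j\subseteq Y$.

**Lemma 3** ([13], [15]). For two matroids on $Y$ with rank functions $r_0,r_1$, the largest common independent set has size $\min_{Y'\subseteq Y}\{r_0(Y')+r_1(Y\setminus Y')\}$. A common independent set of maximum weight can be found in $O(|Y|^2(|Y|+t))$ operations. Here $t$ is the time needed to find the circuit created by adding one element to an independent set, or to report that there is none.

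**Lemma 4.** A subset of $\mathbb R^p$ covered by the images of finitely many complex rational maps, each in fewer than $p$ variables, lies in a proper algebraic variety.

**Proof.** The $p$ coordinates of each map are algebraically dependent, so a nonzero polynomial vanishes on its image. Multiply these polynomials and take a nonzero real or imaginary part. □

## IV. Main Results

### A. Conditions of Sensor Placement for Resilience

**Theorem 1.** Let $f\ge1$, or let $f=0$ and $B$ be spread. Put $T=(X\setminus S)\cup U$. Then $S$ is $f$-resilient if and only if

1) $\sigma_0(Z)\ge f$ for every nonempty $Z\subseteq T$, and
2) $\sigma_1(Z)\ge f+1$ for every $Z\subseteq T$ that contains a state.

**Proof.** We first prove sufficiency. Let $\theta\in\mathbb R^p$ be the parameter vector of a realization that fails Lemma 1 for some $|F|\le f$. There are then $\lambda\in\mathbb C$ and a vector $v$ with nonempty support $Z\subseteq T$ such that

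$$(P(\lambda)v)_x=0\qquad\text{for all }x\in X\setminus F. \tag{2}$$

Scale one entry of $v$ to one. If $Z\subseteq U$, then $\lambda$ does not occur in (2), and we take $\lambda=0$. Put $i=0$ if $\lambda=0$, and $i=1$ otherwise.

If $i=1$, each $x\in(Z\cap X)\setminus F$ lies in $\Gamma(Z)$, since otherwise its equation reads $\lambda v_x=0$. In both cases, therefore,

$$|\Gamma(Z)\setminus F|=|\Gamma_i(Z)\setminus F|\ge|Z|+i.$$

Each row in $\Gamma(Z)\setminus F$ has a parameter in a column of $Z$, and (2) can be solved for that parameter. Different rows share no parameters. Hence $\theta$ is a rational function of the unsolved parameters, the other $|Z|-1$ nonzero entries of $v$, and $\lambda$ if $i=1$. The number of these variables is at most

$$(p-|Z|-i)+(|Z|-1)+i=p-1.$$

Only finitely many such rational maps occur, so Lemma 4 proves sufficiency.

Next suppose that $Z$ violates 1). Let $F$ consist of $\min\{f,|\Gamma(Z)|\}$ elements of $\Gamma(Z)$. Outside $F$, the columns $Z$ of $P(0)$ meet fewer than $|Z|$ rows. Thus every realization fails Lemma 1.

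Finally, suppose that 1) holds and 2) fails. Then $B$ is spread, by 1) if $f\ge1$ and by assumption otherwise. Choose an inclusion-minimal $Z$ violating 2), and a state $x\in Z$. Every nonempty $Z'\subseteq Z\setminus\{x\}$ has $\sigma_1(Z')\ge1$. This follows from minimality if $Z'$ contains a state, and from $B$ being spread if it does not.

By Hall's theorem, the columns $Z\setminus\{x\}$ can be matched into the rows $\Gamma_1(Z)\setminus\{x\}$ along nonzero entries of $P(s)$. Adding the diagonal entry $(x,x)$ matches $Z$ onto a row set $R$. Put $F=\Gamma_1(Z)\setminus R$, so that $|F|=\sigma_1(Z)\le f$.

Expand $\det P(s)(R,Z)$ into monomials in $s$ and the parameters. No terms cancel. Indeed, the parameters in a term specify their own positions, and every remaining column must contribute its diagonal $-s$. Our matching supplies a term divisible by $s$. For almost all realizations the determinant is therefore nonconstant, and has a root $\lambda$. The columns $Z$ vanish outside the rows $R\cup F$, so they are dependent in $P(\lambda)(X\setminus F,T)$. □

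For $Z\subseteq U$, condition 1) does not involve $S$. Taking $S=X$, we see that under the hypothesis of Theorem 1, $\mathcal P_f$ is feasible exactly when

$$|\Gamma(J)|\ge|J|+\max\{f,1\}\qquad\text{for every nonempty }J\subseteq U. \tag{3}$$

**Remark 1.** Condition (3) excludes an input of $U$ that drives a single state, because such an input cannot be distinguished from an attack on that state. It can instead be counted among the $f$ attacks. The hard instances of [1] have inputs of exactly this kind, which explains how $f=0$ can be harder than $f\ge1$.

For nonempty $W\subseteq X$, define

$$\kappa_i(W)=\min_{J\subseteq U}\sigma_i(W\cup J)+1-i,\qquad \kappa(W)=\min\{\kappa_0(W),\kappa_1(W)\}.$$

If (3) holds, Theorem 1 says that for $0\le a\le f$,

$$S\text{ is }a\text{-resilient}\iff\kappa(W)>a\ \text{ for every nonempty }W\subseteq X\setminus S. \tag{4}$$

Since $\Gamma_i$ is monotone, we also have

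$$\kappa(W')\le\kappa(W)+|W\setminus W'|\qquad\text{for }\emptyset\ne W'\subseteq W. \tag{5}$$

### B. A Polynomial-Time Algorithm

Let $X_0=\{x\in X:\kappa(\{x\})\le f\}$. By (4), these states must be measured.

**Theorem 2.** Let $f\ge1$, or let $f=0$ and $B$ be spread. Then $\mathcal P_f$ can be solved, or shown to be infeasible, in $O(n^{4.5})$ arithmetic operations. If it is feasible, the minimum number of sensors is

$$|X_0|+\max\sum_j\big(f+1-\kappa(W_j)\big), \tag{6}$$

where the maximum is over all families of disjoint nonempty sets $W_j\subseteq X\setminus X_0$.

**Proof.** We may assume $f\le n$, and also $q\le n$, since otherwise the problem is infeasible. Condition (3) is checked by $q$ copy tests. Assume that it holds.

For $i=0,1$ and $W\subseteq X$, put

$$\beta_i(W)=\min_{J\subseteq U}\big(|\Gamma_i(W\cup J)|-|J|\big)-f-i.$$

This function is nondecreasing. It is also submodular: if $J$ and $J'$ attain the minima for $W$ and $W'$, use $J\cup J'$ for $W\cup W'$ and $J\cap J'$ for $W\cap W'$. Let $\mathcal M_i$ be the matroid on $Y=X\setminus X_0$ given by Lemma 2. For nonempty $W$,

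$$|W|-\beta_i(W)=f+1-\kappa_i(W). \tag{7}$$

By (4), $S$ is $f$-resilient exactly when $X\setminus S$ is a common independent set of $\mathcal M_0$ and $\mathcal M_1$. Minimizing $c(S)$ is thus a weighted matroid intersection problem.

We next show how to find circuits. Let $I$ be independent in $\mathcal M_i$, and let $x\in Y\setminus I$. Apply the copy test to $I\cup U\cup\{x\}$ with $f+i$ extra copies of $x$. All subsets of $I\cup U$ have nonnegative surplus, so the test succeeds exactly when $I\cup\{x\}$ is independent.

Suppose that it fails. Every $Z\subseteq I\cup U$ satisfies

$$\sigma_i(Z\cup\{x\})\ge f+i-1.$$

For $Z\subseteq U$ this follows from $x\notin X_0$, and otherwise from $\sigma_i(Z)\ge f+i$. Hence the sets violating Hall's condition are those consisting of $x$, all its copies, and a set $Z$ for which equality holds. Each has surplus $-1$, so there is a unique smallest one. Its states form the unique minimal $W\subseteq I\cup\{x\}$ with $\kappa_i(W)\le f$, which is the circuit.

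Thus $t=O(n^{2.5})$ in Lemma 3, which gives the running time. The set $X_0$ is found by $2n$ copy tests with $I=\emptyset$.

By Lemma 3, the minimum number of sensors is

$$|X_0|+\max_{Y'\subseteq Y}\Big\{\big(|Y'|-r_0(Y')\big)+\big(|Y\setminus Y'|-r_1(Y\setminus Y')\big)\Big\}.$$

Both functions $\beta_i$ are positive on the nonempty subsets of $Y$. Lemma 2 and (7) now give (6). □

**Algorithm 1** (exact solution of $\mathcal P_f$ under the hypothesis of Theorem 2).

1. Check (3). If it fails, report infeasibility.
2. Compute $X_0$ by copy tests.
3. Find a common independent set $I$ of $\mathcal M_0$ and $\mathcal M_1$ that maximizes $c(I)$.
4. Return $S=X\setminus I$.

If $q=0$ and all states have self-loops, only $\mathcal M_1$ matters, and we recover the source location problem of [8].

**Remark 2.** If only a prescribed set of nodes can be attacked, the problem is NP-hard already for $f=1$ and $q=0$. Given a set cover instance, create a state for each element, a state for each set, and one further state $z$. Give every state a self-loop and a link to $z$, and link each element to the sets containing it. Allow attacks only on elements.

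The state $z$ must be measured. Let $W_e$ consist of element $e$ and its sets. If $W_e\cap S=\emptyset$, then after row $e$ is deleted, the columns $W_e$ are supported on a square block with generically nonconstant determinant. So $S$ fails.

Conversely, suppose that $z\in S$ and $S$ meets every $W_e$. Then $|\Gamma(Z)\setminus F|>|Z|$ for each allowed $F$ and each nonempty unmeasured $Z$, and the sufficiency proof of Theorem 1 applies. A measured element can be replaced by one of its sets. The optimum is therefore one plus the minimum size of a cover.

### C. Complexity Analysis with Corrupted Sensors

A corrupted sensor adds an arbitrary unknown signal to its reading. In the Rosenbrock matrix this has the same effect as removing the sensor.

An *attack budget* is a finite nonempty set $\mathcal A$ of pairs of nonnegative integers. The attacker picks $(a,b)\in\mathcal A$ and corrupts at most $a$ nodes and at most $b$ sensors. Accordingly, $S\subseteq X$ is *$\mathcal A$-resilient* if, for each $(a,b)\in\mathcal A$, it remains $a$-resilient after any $b$ or fewer sensors are removed.

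**Theorem 3.** Fix a budget $\mathcal A\ne\{(0,0)\}$, and let $f=\max_{\mathcal A}a$ and $g=\max_{\mathcal A}(a+b)$.

1) If $g=f$, a minimum-cost $\mathcal A$-resilient placement can be found, or infeasibility detected, in polynomial time.
2) If $g>f$, the problem is NP-hard, even with unit costs and $q=0$.

**Proof.** We may assume (3). In case 1) it is necessary for feasibility, and in case 2) we use $q=0$. By (4), $S$ fails to be $\mathcal A$-resilient exactly when it has a *witness*: a nonempty $W\subseteq X$ such that

$$\kappa(W)\le a\quad\text{and}\quad|W\cap S|\le b\qquad\text{for some }(a,b)\in\mathcal A.$$

*Case 1).* We claim that $S$ is $\mathcal A$-resilient if and only if $S$ is $f$-resilient and $X$ is $\mathcal A$-resilient. Necessity is immediate. Conversely, let $W$ be a witness for $S$. If $W\subseteq S$, it is also a witness for $X$. Otherwise (5) gives $\kappa(W\setminus S)\le a+b\le f$, so $S$ is not $f$-resilient. This proves the claim.

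For fixed $\mathcal A$, the placement $X$ is checked by applying copy tests to polynomially many sensor removals. If it passes, Algorithm 1 returns an optimum.

*Case 2).* Choose $(a,b)\in\mathcal A$ with $a+b=g$. Then $b\ge1$. We reduce from minimum vertex cover in a graph $(V,E)$ with $|E|\ge g$.

Create *relay states* $r_j$ for $j\in V$ and $r_e$ for $e\in E$, together with a set $R_0$ of $g-1$ further relay states. Create the following *primary states*:

- for each $j\in V$, a state $x_j$ linked to $r_j$;
- for each $e=\{j,l\}\in E$, a state $z_e$ linked to $r_j$, $r_l$ and $r_e$;
- for each $e\in E$, a set $Y_e$ of $b+1$ states, each linked to $r_e$.

Also link each primary state to all of $R_0$, and each relay state to every state, including itself.

If $W$ contains a relay state, then $\kappa(W)=n-|W|$. For any other nonempty $W$,

$$\kappa(W)=g+\rho(W)-|W|,\qquad\text{where }\rho(W)=|\Gamma(W)\setminus R_0|. \tag{8}$$

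We show that the optimum is $(b+1)|E|+\tau$, where $\tau$ is the vertex cover number.

Let $S$ be $\mathcal A$-resilient. Since $\kappa(Y_e)=a$, all of $Y_e$ is measured. For $e=\{j,l\}$, the set formed by $x_j,x_l,z_e$ and $b$ states of $Y_e$ also has $\kappa=a$. So one of $x_j,x_l,z_e$ is measured. Taking each $j$ with $x_j\in S$, and an endpoint of each $e$ with $z_e\in S$, gives a vertex cover. Hence $|S|\ge(b+1)|E|+\tau$.

Conversely, let $S$ consist of all sets $Y_e$ and the states $x_j$ of a vertex cover. Suppose that $W$ is a witness, with pair $(a',b')$. Then

$$\kappa(W)+|W\cap S|\le a'+b'\le g. \tag{9}$$

If $W$ contained a relay state, the left side would be at least $|S|>g$. So (8) applies, and the left side equals $g+\rho(W)-|W\setminus S|$.

The map $x_j\mapsto r_j$, $z_e\mapsto r_e$ injects $W\setminus S$ into $\Gamma(W)\setminus R_0$. Thus equality holds throughout (9), and this map is onto. In particular, $|W\cap S|=b'=g-a'\ge1$.

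If $z_e\in W$ with $e=\{j,l\}$, surjectivity forces both $x_j$ and $x_l$ to be unmeasured, contradicting the cover property. So $W$ contains no $z_e$. By surjectivity again, it contains no state of any $Y_e$ and no measured $x_j$. Hence $W\cap S=\emptyset$, a contradiction. □

The omitted budget $\{(0,0)\}$ is NP-hard by [1], so the classification is complete. In particular, "at most $a$ nodes and at most $b$ sensors" is NP-hard for every $a\ge0$ and $b\ge1$. The joint budget "at most $f$ components in total", used in [4], [7], is polynomial for every $f\ge1$.

For the joint budget, we can also let $f$ be part of the input and allow several sensors on one state. Define

$$d_x=\max\{1,\ f+1-\kappa(\{x\})\}.$$

Under (3), these numbers are computable by copy tests, and $\kappa(\{x\})\ge0$. Indeed, $\sigma_i(\{x\})\ge i-1$, and $\sigma_i(J\cup\{x\})\ge\sigma_0(J)-1\ge0$ for nonempty $J\subseteq U$.

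**Lemma 5.** If (3) holds and $S$ is $f$-resilient, then $\kappa(W)+d(W\cap S)\ge f+1$ for every nonempty $W\subseteq X$.

**Proof.** Let $W'=W\setminus S$ if this set is nonempty, and otherwise let $W'$ be a singleton in $W$. The inequality holds for $W'$, by (4) or by the definition of $d$. Each $x\in W\setminus W'$ lies in $S$ and has $d_x\ge1$. Now apply (5). □

**Corollary 1.** Let $f\ge1$, assume (3), and place $m_x\ge0$ separately corruptible sensors on each state $x$. GSIO survives all attacks on at most $f$ nodes and sensors in total if and only if $S=\{x:m_x>0\}$ is $f$-resilient and $m_x\ge d_x$ on $S$. Hence Algorithm 1 with costs $c_xd_x$ minimizes $\sum_xc_xm_x$.

**Proof.** By (4), an attack succeeds exactly when some nonempty $W$ has $m(W)+\max\{\kappa(W),0\}\le f$. Unmeasured sets and singletons give necessity. Lemma 5 gives sufficiency. □

### D. Trading Sensors for Links

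We now allow new links between states, including self-loops. If $S\ne X$, condition 2) of Theorem 1 with $Z=T$ requires $|S|\ge q+f+1$, whatever links are added. This many sensors always suffice, and the number of links needed can be found exactly.

**Theorem 4.** Assume (3), and let $|S|\ge q+f+1$. The minimum number of new links that make $S$ $f$-resilient is

$$\min\{d(S'\setminus S):\ S'\supseteq S\text{ is }f\text{-resilient in the original system}\}. \tag{10}$$

An optimal set of links can be found in polynomial time.

**Proof.** Suppose that adding $\ell_x$ links with tail $x$, for each $x$, makes $S$ resilient. This raises $\kappa(W)$ by at most $\ell(W)$. By (4), $S'=S\cup\{x:\ell_x>0\}$ is $f$-resilient in the original system, and $\ell_x\ge d_x$ on $S'\setminus S$. So (10) is a lower bound.

For the converse we use the scheme of adding auxiliary links and then rerouting them, familiar from connectivity augmentation [17]. Find a minimizer $S'$ by Algorithm 1. For each $x\in S'\setminus S$, add $d_x$ auxiliary vertices, each receiving a single link from $x$. These vertices count in $\Gamma$, while $X$ and $T=(X\setminus S)\cup U$ stay unchanged. By Lemma 5 and (3), conditions 1) and 2) of Theorem 1 now hold on $T$.

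We remove the auxiliary vertices one at a time while preserving both conditions. Let $r$ be one of them, with link $(x,r)$. Call $Z\subseteq T$ *$i$-tight* if $x\in Z$ and $\sigma_i(Z)=f+i$. The intersection of two such sets contains $x$, so by submodularity their union is $i$-tight. Let $Z_i$ be the union of all $i$-tight sets, empty if there are none. Put

$$N=\Gamma_0(Z_0)\cup\Gamma_1(Z_1).$$

If both $Z_i$ are nonempty, the two sets in this union share $\Gamma_0(Z_0\cap Z_1)$. Condition 1) then gives

$$|N|\le(|Z_0|+f)+(|Z_1|+f+1)-(|Z_0\cap Z_1|+f)\le|T|+f+1\le n.$$

The bound $|N|\le n$ also holds if some $Z_i$ is empty. The set $N$ is either empty or contains $r\notin X$. Hence some state $x'$ lies outside $N$.

Delete $r$, and add the link $(x,x')$ if it is absent. Only sets containing $x$ are affected, and their surplus drops by at most one. Each $i$-tight set gains the new element $x'$ in $\Gamma_i$, so its surplus does not drop. Both conditions therefore persist.

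A suitable $x'$ is found by trying all states and applying copy tests. At the end, at most $d(S'\setminus S)$ links have been added, and Theorem 1 shows that $S$ is $f$-resilient. □

**Corollary 2.** Let $f\ge1$, assume (3), and let $S^*$ be an $f$-resilient placement minimizing $d$. Let $q+f+1\le k\le|S^*|$. The fewest new links with which some $k$ sensors on distinct states withstand $f$ node and sensor attacks in total is exactly $d(S^*)-k$.

**Proof.** By Corollary 1, a set $S$ of $k$ states works in the augmented system exactly when it is $f$-resilient and $\kappa(\{x\})\ge f$ for each $x\in S$. The first requirement involves only links with tail outside $S$, and it costs (10).

The requirement on $x\in S$ involves only links with tail $x$. It says that $X\setminus\{x\}$ is $(f-1)$-resilient. Since $n-1\ge q+f$, Theorem 4 applies and shows that it costs $d_x-1$ links.

The total is $\min_{S'}d(S')-k$, over the sets $S'$ in (10). This is at least $d(S^*)-k$, with equality when $S\subseteq S^*$. □

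### E. Diffusively Coupled Networks

Physical networks often violate parameter independence. Consider a simple undirected graph on $X$, with neighbor map $\Gamma$ and dynamics

$$h_j\!\left(\tfrac{d}{dt}\right)x_j=-\sum_{l\sim j}\theta_{jl}(x_j-x_l)+w_j,\qquad w_j=0\ \text{ for }j\notin F. \tag{11}$$

The outputs are $x_j$ for $j\in S$. The $h_j$ are arbitrary fixed nonconstant real polynomials, and the only parameters are the $p$ edge weights $\theta_{jl}=\theta_{lj}$. Consensus corresponds to $h_j(s)=s$, and linearized swing equations to quadratic $h_j$. The criteria in [5], [6], by contrast, allow different weights in the two directions of an edge.

Call $S$ $f$-resilient for (11) if, for almost all $\theta$ and all $|F|\le f$, zero output forces $x\equiv0$, and hence $w\equiv0$.

**Theorem 5.** A placement $S$ is $f$-resilient for (11) if and only if

$$|\Gamma(W)\setminus W|\ge f+1\qquad\text{for every nonempty }W\subseteq X\setminus S. \tag{12}$$

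A minimum-cost such placement can be found in polynomial time.

**Proof.** Let $L(\theta)$ be the weighted Laplacian, and put $Q(s)=\operatorname{diag}(h_j(s))+L(\theta)$. Zero output forces $x\equiv0$ exactly when $Q(s)(X\setminus F,X\setminus S)$ has full column rank for all $s$. Indeed, a rank drop gives an exponential solution, and otherwise this matrix has a polynomial left inverse.

If $W$ violates (12), take $F=\Gamma(W)\setminus W$. For every $\theta$, the polynomial $\det Q(s)(W,W)$ has degree $\sum_{j\in W}\deg h_j\ge1$. Any of its roots gives a rank drop.

Now assume (12) and fix $F$. We consider a rank drop at $\lambda$ in two cases.

*Case 1: no $h_j$ vanishes at $\lambda$.* Let $v$ be a null vector, extended by zero on $S$, with support $W$. Let $H$ be the graph on $W\cup\Gamma(W)$ formed by the edges with $v_j\ne v_l$. Every component of $H$ meets $W$.

Let $k$ be the number of components that avoid $F$. Summing the equations over such a component $K$ cancels the coupling terms and gives

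$$\sum_{j\in K}h_j(\lambda)v_j=0.$$

So $K$ has at least two vertices in $W$, and one of their entries is a rational function of $\lambda$ and the others. After scaling, $(\lambda,v)$ is described by $|W|-k$ variables.

Take as roots all vertices of $F$ in $H$, and one vertex in each of these $k$ components. Choose a spanning forest of $H$ with exactly one root in each tree. By (12), there are at least $|W|+1-k$ nonroot vertices. Working from the leaves, solve the equation of each nonroot vertex for the weight of the edge to its parent. This is possible because $v$ differs at the two ends of that edge. Thus $\theta$ is a rational function of at most $p-1$ variables. There are finitely many choices in this construction, so Lemma 4 applies.

*Case 2: $\lambda$ is one of the finitely many roots of the $h_j$.* It suffices to show that some minor of order $|X\setminus S|$ of $Q(\lambda)(X\setminus F,X\setminus S)$ is a nonzero polynomial in $\theta$. Its homogeneous part of degree $|X\setminus S|$ is the same minor of $L(\theta)$. So we need only one $\theta$ for which $L(\theta)(X\setminus F,X\setminus S)$ has full column rank.

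There are $|F|$ disjoint paths from $F$ to $S$, with length zero allowed. Otherwise Menger's theorem gives a separator of size less than $|F|$. After its removal, the component of a remaining vertex of $F$ would violate (12). Condition (12) also shows that every component of the original graph meets $S$.

We can therefore extend the paths to a spanning forest in which each tree has at most one vertex of $F$ and at least one of $S$. Give its edges weight one, and all other edges weight zero. Suppose that $v$ vanishes on $S$ and $Lv$ vanishes outside $F$. On each tree the entries of $Lv$ sum to zero and at most one is nonzero, so $Lv=0$. Thus $v$ is constant on each tree, and hence zero.

Finally, (12) says that $X\setminus S$ is independent in the matroid induced by $|\Gamma_1(W)|-f-1$. The greedy algorithm with copy tests therefore finds an optimum, as in [8]. □

## V. Illustrative Example

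Let $f=1$ and $q=0$. Take two hubs $z_1,z_2$ and $m\ge3$ leaves $x_1,\dots,x_m$. Link every hub and leaf in both directions, with no self-loops.

For $m=3$, the placement $\{x_1,z_1\}$ is structurally observable and satisfies the separator condition 2). It is nevertheless not resilient, since $\sigma_0(\{x_2,x_3\})=0$. The states $x_2,x_3$ can hold constant values whose effects cancel at $z_2$, while an attacker at $z_1$ cancels their effect there.

For general $m$, the set $X_0$ is empty, and the set $W$ of all leaves has $\kappa(W)=3-m$. Formula (6) shows that at least $m-1$ sensors are needed. Measuring $x_2,\dots,x_m$ satisfies Theorem 1 and is therefore optimal.

All $d_x$ equal one. By Corollary 2, two sensors require exactly $m-3$ new links. One solution measures $x_{m-1},x_m$ and adds self-loops at $x_2,\dots,x_{m-2}$. With diffusive coupling on the same graph, any two sensors suffice by Theorem 5.

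## VI. Conclusion

For structured systems, minimum-cost sensor placement against attacks on any $f\ge1$ nodes is a matroid intersection problem. This gives an exact polynomial algorithm and a min-max formula. It also leads to a complexity classification for fixed budgets of node and sensor attacks, and to an exact trade-off between sensors and links. The guarantees are generic and noise-free. They do not bound the conditioning of the reconstruction or the cost of decoding an attack, and placement under such requirements remains to be studied.
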